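# Proof Transfer up to Provability and Relative Normalization in the λΠ-Calculus Modulo Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known interpretations and morphisms between theories of the λΠ-calculus modulo theory require every rewrite rule of the source to become a conversion of the target. We prove a strictly more general interpretation theorem, for all confluent and type-preserving theories. Only one part of the translation has to respect conversion, and for the other part a provable relation suffices. For theories with propositions and proofs, the rules on elements of sorts and on propositions then need only be provable, and the target needs neither extensionality nor proof irrelevance. The same construction shows that a finite theory is strongly normalizing if it has a realizability interpretation in a 1-consistent theory containing arithmetic. As an application, a finite presentation of Zermelo set theory by pointed graphs is strongly normalizing, for β-reduction together with all its rules, provided that higher-order ZFC is 1-consistent.

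## 1 Introduction

A formal library depends on the theory in which it was written, and in particular on the equations that this theory treats as computations. The λΠ-calculus modulo theory [CD07], implemented in Dedukti, presents many such theories by typed constants and rewrite rules. Moving a library then amounts to translating one signature into another.

Traversié [Tra24] gave such a translation for theories built on a prelude of propositions and proofs, and proved an interpretation theorem and a relative consistency theorem. Traversié and Rabe [TR25] then developed morphisms, and logical relations over them, for arbitrary theories. In both works, the two sides of each source rule must have *convertible* translations. This condition fails as soon as the source computes an equation that the target only proves. The remedy suggested in [Tra24] is to replace rules by axioms [BDTW24], which uses function extensionality and uniqueness of identity proofs. Even without user rules, the embedding of natural numbers into integers in [Tra24] adds proof irrelevance to the target.

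For first-order theories, Dowek and Miquel [DMa] showed that interpretations can establish normalization as well as consistency. The conclusion of [Tra24] asks for a corresponding theorem for the λΠ-calculus modulo theory, with the aim of treating the encoding of sets as pointed graphs [DMb, BDT22].

**Contribution.** We split the translation of a term into a *rigid* part, which respects conversion, and a *flexible* part, which respects it only up to a provable partial equivalence relation.

- Theorem 1 transfers proofs along these interpretations. The source has untyped conversion and need not terminate or contain the prelude. The interpretations of [Tra24] and the morphisms of [TR25] (without η) are the case of an empty flexible part, and the generalization is strict.
- Between theories with prelude encoding, rules on elements of sorts and on propositions need only be provable, with no axiom added to the target. Relative consistency follows (Theorem 2). For algebraic rules over simple sorts, once the parameters are fixed, our conditions on rules and axioms are also necessary (Theorem 3).
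- Theorem 4 is a relative normalization theorem for finite theories. It covers β-reduction together with rewrite rules.
- Theorem 5 applies it to a finite presentation of pointed graphs, assuming the 1-consistency of higher-order ZFC.

Several ingredients are borrowed. Hereditary partial equivalence relations go back to Gandy [Gan56], and are combined with the erasure of dependencies in [Hof95, RRB23]. Translations that drop declarations appear in [RR21], and telescopes come from [dB91]. For normalization we use Tait's saturated sets [Tai75], internalized as in [DMa]. The closest result in our framework is Dowek's model-theoretic criterion for the termination of β-reduction [Dow17].

**Outline of the paper.** Section 2 fixes the framework. Section 3 defines the interpretation and proves the transfer theorems. Section 4 treats relative normalization, and Section 5 gives the examples.

## 2 Theories and Telescopes

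### 2.1 The Calculus

Terms are given by
$$t,u,A,B ::= c \mid x \mid \mathtt{TYPE} \mid \mathtt{KIND} \mid \Pi(x:A).B \mid \lambda(x:A).t \mid t\,u,$$
and $s$ ranges over $\mathtt{TYPE}$ and $\mathtt{KIND}$. A signature consists of constants $c:A$ with $\vdash A:s$, and of rules $\ell\hookrightarrow r$, where $\ell$ is headed by a constant and contains the free variables of $r$. We write $\equiv$ for the untyped conversion generated by β and the rules.

Contexts declare variables $x:A$ with $A:\mathtt{TYPE}$. In a well-formed context, variables and constants have their declared types and $\mathtt{TYPE}:\mathtt{KIND}$ (rules Var, Const and Sort). The other rules are
$$\frac{\Gamma\vdash A:\mathtt{TYPE}\quad \Gamma,x:A\vdash B:s}{\Gamma\vdash\Pi(x:A).B:s}\ \text{Prod}\qquad
\frac{\Gamma\vdash A:\mathtt{TYPE}\quad \Gamma,x:A\vdash B:s\quad\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda(x:A).t:\Pi(x:A).B}\ \text{Abs}$$
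$$\frac{\Gamma\vdash t:\Pi(x:A).B\quad\Gamma\vdash u:A}{\Gamma\vdash t\,u:B[x\leftarrow u]}\ \text{App}\qquad
\frac{\Gamma\vdash t:A\quad\Gamma\vdash B:s\quad A\equiv B}{\Gamma\vdash t:B}\ \text{Conv}$$

A *theory* is a signature whose reduction is confluent and such that $\Gamma\vdash\ell\theta:A$ implies $\Gamma\vdash r\theta:A$ for every rule. We call such a well-typed pair $(\ell\theta,r\theta)$ an *instance* of the rule.

We use the following standard facts about theories [Sai15]. Reduction preserves typing, types are unique up to conversion, and convertible products have convertible components. Every well-typed term is a kind, a family or an object:
$$K::=\mathtt{TYPE}\mid\Pi(x:A).K\qquad A::=c\mid A\,t\mid\lambda(x:A).A\mid\Pi(x:A).A\qquad t::=x\mid c\mid t\,t\mid\lambda(x:A).t.$$
A *type* is a family of type $\mathtt{TYPE}$. A term is *algebraic* if it is a variable or a constant applied to algebraic terms.

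### 2.2 The Prelude

The signature $\Sigma_{pre}$ declares $Set:\mathtt{TYPE}$, $El:Set\to\mathtt{TYPE}$, $o:Set$, $Prf:El\,o\to\mathtt{TYPE}$, and
$$\begin{array}{ll}
\rightsquigarrow_d:\Pi(x:Set).(El\,x\to Set)\to Set & El\,(x\rightsquigarrow_d y)\hookrightarrow\Pi(z:El\,x).El\,(y\,z)\\
\pi:\Pi(x:El\,o).(Prf\,x\to Set)\to Set & El\,(\pi\,x\,y)\hookrightarrow\Pi(z:Prf\,x).El\,(y\,z)\\
\Rightarrow_d:\Pi(x:El\,o).(Prf\,x\to El\,o)\to El\,o & Prf\,(x\Rightarrow_d y)\hookrightarrow\Pi(z:Prf\,x).Prf\,(y\,z)\\
\forall:\Pi(x:Set).(El\,x\to El\,o)\to El\,o & Prf\,(\forall\,x\,y)\hookrightarrow\Pi(z:El\,x).Prf\,(y\,z).
\end{array}$$
A *theory with prelude encoding* extends $\Sigma_{pre}$ by object constants and rules. It is *consistent* if $\Pi(p:El\,o).Prf\,p$ has no closed inhabitant. Objects of type $Set$ are called *sorts*. We write $\rightsquigarrow$ and $\Rightarrow$ for the non-dependent arrows. The symbols $\top,\bot,\wedge,\vee,\Leftrightarrow,\exists$ abbreviate their usual impredicative definitions.

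### 2.3 Telescopes

A *telescope* $D=(y_1:D_1)\dots(y_n:D_n)$ is a context extension, and its elements are lists of terms. The empty telescope is $\mathbf 1$. If $E=(z_1:E_1)\dots(z_m:E_m)$ is a telescope over $y:D$, then $\Pi(y:D).E$ is the telescope of length $m$ with entries
$$f_k:\Pi(y_1:D_1)\dots(y_n:D_n).\,E_k[z_l\leftarrow f_l\,y_1\dots y_n]_{l<k}.$$
Abstraction, application and conversion act entry by entry. With these conventions, β-conversion and the rules Prod, Abs, App and Conv hold for telescopes. Note that $\Pi(y:\mathbf 1).E=E$ and $\Pi(y:D).\mathbf 1=\mathbf 1$.

We also read telescopes as statements, with concatenation as conjunction. A theory *proves* a telescope when this telescope has an element. Reasoning with universal quantification, implication and conjunction is thus available in every theory.

## 3 Interpretation up to Provability

We fix a source theory $\mathbb S$ and a target theory $\mathbb T$. We also fix a closed telescope $\Lambda$ of *realizers* in $\mathbb T$, with a binary operation $\xi\cdot\zeta$. For proof transfer $\Lambda=\mathbf 1$, and realizers can be ignored. They become codes of terms in Section 4.

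### 3.1 Interpretation of Terms

**Intuition.** An object $t$ is translated into two lists, its rigid part $t^\circ$ and its flexible part $t^\bullet$. A type $A$ is translated into four telescopes:

- the type $A^\circ$ of the rigid parts $v$;
- the type $A^\bullet(v)$ of the flexible parts $w$;
- a relation $A^\sim(v,w,w')$, written $w\sim_A w'$ when $v$ is clear;
- a validity predicate $A^\Vdash(v,w,\xi)$.

Only the last one may depend on the flexible parts of the context. Flexible parts can therefore change without any transport in the first three. Moreover, we can show that every well-typed term respects $\sim$ before knowing that the rules are provable. This matters because the terms along an untyped conversion do not occur in the typing derivation.

**Formal definition.** The *parameters* are two closed lists $c^\circ,c^\bullet$ for each object constant, and four telescopes $c^\circ,c^\bullet,c^\sim,c^\Vdash$ for each family constant. The components of a family that expects $k$ arguments have $k$ formal arguments, each being a pair of lists of variables.

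**Definition 1 (Interpretation of terms).** A variable $x:A$ is translated into two lists of variables $x^\circ,x^\bullet$, with the lengths of $A^\circ,A^\bullet$. For objects,
$$\begin{array}{ll}
(t\,u)^\circ=t^\circ\,u^\circ & (\lambda(x:A).t)^\circ=\lambda(x^\circ:A^\circ).\,t^\circ\\
(t\,u)^\bullet=t^\bullet\,u^\circ\,u^\bullet\qquad & (\lambda(x:A).t)^\bullet=\lambda(x^\circ:A^\circ)(x^\bullet:A^\bullet(x^\circ)).\,t^\bullet.
\end{array}$$
For $P=\Pi(x:A).B$, with $x^\circ:A^\circ$, $\ x^\bullet,y,y':A^\bullet(x^\circ)$ and $\zeta:\Lambda$,
$$\begin{array}{l}
P^\circ=\Pi x^\circ.\,B^\circ\\
P^\bullet(v)=\Pi x^\circ\,x^\bullet.\,B^\bullet(v\,x^\circ)\\
P^\sim(v,w,w')=\Pi x^\circ\,y\,y'.\;y\sim_A y'\to B^\sim(v\,x^\circ,\;w\,x^\circ y,\;w'x^\circ y')\\
P^\Vdash(v,w,\xi)=\Pi x^\circ\,x^\bullet\,\zeta.\;x^\bullet\sim_A x^\bullet\to A^\Vdash(x^\circ,x^\bullet,\zeta)\to B^\Vdash(v\,x^\circ,\;w\,x^\circ x^\bullet,\;\xi\cdot\zeta).
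\end{array}$$
A family $\lambda(x:A).B$ has the components of $B$, with $(x^\circ,x^\bullet)$ as a new first formal argument. A family $B\,u$ has the components of $B$, with $(u^\circ,u^\bullet)$ substituted for the first formal argument. For each $x:A$ in $\Gamma$, the context $\Gamma^\circ$ declares $x^\circ:A^\circ$, and $\Gamma^\bullet$ declares $x^\bullet:A^\bullet(x^\circ)$.

The parameters are subject to two first conditions, which include the agreement of the lengths involved.

- **(I1)** For an object constant $c:A$, we have $\vdash c^\circ:A^\circ$ and $\vdash c^\bullet:A^\bullet(c^\circ)$. For a family constant $c:\Pi\Delta.\mathtt{TYPE}$, the telescopes $c^\circ$, $c^\bullet(v)$ and $c^\sim(v,w,w')$ are well formed over $\Delta^\circ$, and $c^\Vdash(v,w,\xi)$ is well formed over $\Delta^\circ,\Delta^\bullet$. Here $v:c^\circ$, $\ w,w':c^\bullet(v)$ and $\xi:\Lambda$.
- **(I2)** For every instance $(t,u)$ of a rule, $t^\circ\equiv u^\circ$. If $t$ and $u$ are families, then also $t^\bullet\equiv u^\bullet$ and $t^\sim\equiv u^\sim$.

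The lengths of $A^\circ$ and $A^\bullet$ are those of the family constant in which $A$ ends. They are preserved by β-steps, and by rule steps because of (I2). By confluence, convertible types have the same lengths, so Definition 1 makes sense on well-typed terms.

**Proposition 1 (Substitution).** Let $\Gamma\vdash u:A$ and let $t$ be a well-typed object or family with a free variable $x:A$. The components of $t[x\leftarrow u]$ are those of $t$, with $u^\circ,u^\bullet$ substituted for $x^\circ,x^\bullet$.

*Proof.* Every clause of Definition 1 commutes with substitution, so the result follows by induction on $t$. ∎

**Proposition 2 (Typing).** Assume (I1) and (I2).

1. The conversions of (I2) hold for any two convertible objects or families $t,u$ that are well typed in the same context.
2. If $\Gamma\vdash A:\mathtt{TYPE}$, then $A^\circ,A^\bullet,A^\sim$ are well formed over $\Gamma^\circ$, and $A^\Vdash$ is well formed over $\Gamma^\circ,\Gamma^\bullet$.
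3. If moreover $\Gamma\vdash t:A$, then $\Gamma^\circ\vdash t^\circ:A^\circ$ and $\Gamma^\circ,\Gamma^\bullet\vdash t^\bullet:A^\bullet(t^\circ)$.

*Proof.* For item 1, confluence and preservation of typing reduce the claim to one step from a well-typed term. At the root, we use Proposition 1 for β and (I2) for a rule. Below the root, we observe that the components concerned are built only from the components ${}^\circ$ of objects and ${}^\circ,{}^\bullet,{}^\sim$ of families.

Items 2 and 3 are proved together by induction on derivations. A family of kind $\Pi\Delta.\mathtt{TYPE}$ is treated as a type in the context $\Gamma,\Delta$. For a context or a kind, the claim is that the corresponding translated context is well formed. Sort and Var are immediate, and Const is (I1). Prod, Abs and App follow from the same rules for telescopes, using Proposition 1 for App and $(\lambda x^\circ.t^\circ)\,x^\circ\equiv t^\circ$ for Abs. Conv follows from item 1, applied to the domains in the case of kinds. ∎

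### 3.2 Interpretation of Theories

Take a second copy $x^{\bullet\prime}$ of the variables of $\Gamma^\bullet$. A prime on a component means that it is written with this copy. Let $H_\Gamma$ be the hypotheses $x^\bullet\sim_B x^{\bullet\prime}$, for $x:B$ in $\Gamma$.

For convertible terms $t,u$ of the same type in $\Gamma$, we write $t\approx u$ when $\mathbb T$ proves from $H_\Gamma$:

- $t^\bullet\sim_A u^{\bullet\prime}$, if $t,u$ are objects of type $A$;
- $w\sim_t w'\to\big(t^\Vdash(v,w,\xi)\leftrightarrow u^{\Vdash\prime}(v,w',\xi)\big)$ for all $v,w,w',\xi$, if $t,u$ are types.

Other families are first applied to fresh variables, which are added to $\Gamma$. These statements are well formed by Proposition 2.

**Definition 2 (Interpretation of theories).** An *interpretation* of $\mathbb S$ in $\mathbb T$ consists of parameters, with $\Lambda=\mathbf 1$, that satisfy (I1), (I2) and the following conditions.

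- **(I3)** For each family constant $c$, $\mathbb T$ proves that $\sim_c$ is symmetric and transitive. Every constant satisfies $c\approx c$.
- **(I4)** Every instance $(t,u)$ of a rule satisfies $t\approx u$.
- **(I5)** For each object constant $c:A$, $\mathbb T$ proves $A^\Vdash(c^\circ,c^\bullet)$.

The next two results hold for every $\Lambda$.

**Proposition 3 (Conversion).** Assume (I1)–(I3).

1. Each $\sim_A$ is provably symmetric and transitive, and $\approx$ is symmetric and transitive.
2. Every well-typed object or family satisfies $t\approx t$.
3. Under (I4), any two convertible objects or families of the same type satisfy $t\approx u$.

*Proof.* **1.** We use induction on families. Constants are covered by (I3), and application and abstraction only instantiate or rename variables. For a product, symmetry follows from that of $\sim_A$ and $\sim_B$. If $w\sim w'\sim w''$ and $y\sim_A y'$, then $y'\sim_A y'$. Hence $w\,x^\circ y\sim_B w'x^\circ y'\sim_B w''x^\circ y'$, which gives transitivity.

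It follows that $H_\Gamma$ is invariant under the exchange of the two copies, and implies $x^{\bullet\prime}\sim x^{\bullet\prime}$. The first fact gives the symmetry of $\approx$. The second gives its transitivity, by using the second premise with the primed copy on both sides.

**2.** We show that the term constructors preserve $\approx$.

- *Application.* Let $t_1\approx t_2$ and $u_1\approx u_2$. The statement $t_1\approx t_2$ quantifies over a rigid argument and two related flexible arguments. We instantiate them with $u_1^\circ\equiv u_2^\circ$, $u_1^\bullet$ and $u_2^{\bullet\prime}$, and apply Proposition 1.
- *Abstraction.* Up to β, the statement $\lambda(x:A_1).t_1\approx\lambda(x:A_2).t_2$ is the statement $t_1\approx t_2$, with the variables and the hypothesis for $x$ discharged.
- *Product.* Let $A_1\approx A_2$ and $B_1\approx B_2$. Suppose $w\sim w'$ and $(\Pi(x:A_1).B_1)^\Vdash(v,w,\xi)$. Take $x^\circ$, $y$ and $\zeta$ with $y\sim y$ and $A_2^{\Vdash\prime}(x^\circ,y,\zeta)$. From $A_1\approx A_2$ we get $A_1^\Vdash(x^\circ,y,\zeta)$, hence $B_1^\Vdash(v\,x^\circ,w\,x^\circ y,\xi\cdot\zeta)$ with $y$ for $x^\bullet$. We also have $w\,x^\circ y\sim w'x^\circ y$. So $B_1\approx B_2$, with $y$ for both copies of $x^\bullet$, gives $B_2^{\Vdash\prime}(v\,x^\circ,w'x^\circ y,\xi\cdot\zeta)$. The converse is symmetric.

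Variables are related to themselves by $H_\Gamma$, and constants by (I3). Item 2 follows by induction on $t$. The choice of a type for each subterm is irrelevant, by Proposition 2(1).

**3.** By confluence, preservation of typing and item 1, it suffices to treat one reduction step. By item 2 and its proof, we may assume that this step is at the root. For a rule, we use (I4). A β-redex and its contractum have convertible components by Proposition 1, so item 2 applies. ∎

For the usual rules, (I4) amounts to a single statement.

**Lemma 1.** Assume (I1)–(I3). Let $\ell\hookrightarrow r$ be a rule with $\ell$ algebraic, and let $\ell$ be an object of type $A$ in a context $\Delta$ that declares exactly its variables. If $\mathbb T$ proves $\ell^\bullet\sim_A r^\bullet$ from the hypotheses $x^\bullet\sim x^\bullet$ for $x$ in $\Delta$, then (I4) holds for this rule.

*Proof.* We have $r\approx r$, hence $\ell\approx r$ by transitivity of $\sim_A$. Let $\ell\theta$ be well typed. If a non-variable subterm $t$ of $\ell$ has type $C$ in $\Delta$, then the type of $t\theta$ is convertible to $C\theta$. This is clear for a constant, and passes from $t_1$ to $t_1\,t_2$ by injectivity of products. Each variable occurs as the argument of such a subterm, so $\theta$ is a well-typed substitution for $\Delta$. We instantiate $\ell\approx r$ using $x\theta\approx x\theta$, and conclude by Proposition 1. ∎

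**Theorem 1 (Interpretation).** Let $\mathbb S$ and $\mathbb T$ be any theories such that $\mathbb S$ has an interpretation in $\mathbb T$. If $\Gamma\vdash t:A$ and $\Gamma\vdash A:\mathtt{TYPE}$ in $\mathbb S$, then:

1. $\Gamma^\circ\vdash t^\circ:A^\circ$ and $\Gamma^\circ,\Gamma^\bullet\vdash t^\bullet:A^\bullet(t^\circ)$ in $\mathbb T$;
2. $\mathbb T$ proves $t^\bullet\sim_A t^\bullet$ and $A^\Vdash(t^\circ,t^\bullet)$ from the hypotheses $x^\bullet\sim_B x^\bullet$ and $B^\Vdash(x^\circ,x^\bullet)$, for $x:B$ in $\Gamma$.

*Proof.* Item 1 is Proposition 2. The statement $t^\bullet\sim_A t^\bullet$ is Proposition 3(2), with the two copies identified. We prove validity by induction on the derivation.

- Var and Const: we use the hypotheses and (I5).
- Abs: up to β, the goal is the induction hypothesis for the body, with the variables and hypotheses for $x$ discharged.
- App: we apply the induction hypothesis for $t$ to $u^\circ$, $u^\bullet$, the proof of $u^\bullet\sim u^\bullet$ and the induction hypothesis for $u$. Proposition 1 identifies the result with the goal.
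- Conv: Proposition 3(3) gives $A\approx B$. We identify the two copies and take $v=t^\circ$ and $w=w'=t^\bullet$. ∎

**Earlier translations.** Take all the components ${}^\bullet,{}^\sim,{}^\Vdash$ to be empty. Then (I3)–(I5) are void.

Given a morphism $\mu$ of [TR25], put $c^\circ=\mu(c)$ for objects and $(c\,\vec x)^\circ=(y:\mu(c)\,\vec x)$ for families. Given an interpretation $({}^*,{}^+)$ of [Tra24], put $c^\circ=(c^*,c^+)$ for objects and $(c\,\vec x)^\circ=(y:(c\,\vec x)^*)(z:(c\,\vec x)^+\,y)$ for families.

By induction on terms, $t^\circ$ and $A^\circ$ are β-reducts of $\mu(t)$ and $(y:\mu(A))$ in the first case. In the second case they are β-reducts of $(t^*,t^+)$ and $(y:A^*)(z:A^+y)$. The typing and conversion properties of these translations thus give (I1) and (I2), and item 1 of Theorem 1 is their transfer of proofs, up to β.

### 3.3 Standard Parameters for the Prelude

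Let $\mathbb S$ and $\mathbb T$ be theories with prelude encoding, and let $\Lambda=\mathbf 1$. The rigid part of a sort $X$ consists of a sort $X_0$, a relation $E_X:El\,X_0\to El\,X_0\to El\,o$, and proofs that $E_X$ is symmetric and transitive. This describes the telescope $Set^\circ$. The family constants have the following parameters.

| $A$ | $A^\circ$ | $A^\bullet$ | $w\sim_A w'$ | $A^\Vdash$ at $w$ |
|---|---|---|---|---|
| $Set$ | $(X_0,E_X,\dots)$ | $El\,X_0\to El\,o$ | $\Pi y\,y'.\,Prf(E_X\,y\,y')\to Prf(w\,y\Leftrightarrow w'y')$ | $\mathbf 1$ |
| $El\,x$ | $\mathbf 1$ | $El\,x_0$ | $Prf(E_x\,w\,w')$ | $Prf(x^\bullet w)$ |
| $Prf\,x$ | $\mathbf 1$ | $\mathbf 1$ | $\mathbf 1$ | $Prf\,x^\bullet$ |

For the object constants, shown applied to variables, we take
$$\begin{array}{l}
o^\circ=(o,\Leftrightarrow)\qquad o^\bullet=\lambda w.\top\\
(x\rightsquigarrow_d y)^\circ=\big(x_0\rightsquigarrow y_0,\ \lambda f\,g.\,\forall z\,z'.\,E_x\,z\,z'\Rightarrow E_y\,(f\,z)\,(g\,z')\big)\\
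(x\rightsquigarrow_d y)^\bullet=\lambda f.\,\forall z.\,E_x\,z\,z\Rightarrow x^\bullet z\Rightarrow y^\bullet z\,(f\,z)\\
(\pi\,x\,y)^\circ=y^\circ\qquad(\pi\,x\,y)^\bullet=\lambda w.\,x^\bullet\Rightarrow y^\bullet w\\
(x\Rightarrow_d y)^\bullet=x^\bullet\Rightarrow y^\bullet\\
(\forall\,x\,y)^\bullet=\forall z.\,E_x\,z\,z\Rightarrow x^\bullet z\Rightarrow y^\bullet z.
\end{array}$$
The omitted proofs of symmetry and transitivity are as in Proposition 3(1). An interpretation that extends these parameters is called *standard*.

**Proposition 4.** These parameters satisfy (I1)–(I5) for the constants and rules of $\Sigma_{pre}$.

*Proof.* Elements have no rigid part, and proofs have neither part. So for $y:El\,x\to Set$ we have $y^\circ:Set^\circ$ and $y^\bullet:El\,x_0\to El\,y_0\to El\,o$. When the domain of $y$ is $Prf\,x$, its argument disappears. Condition (I1) is then read off the definitions.

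For each of the four rules, all four components of the two sides are convertible, by the prelude rules of $\mathbb T$. For instance, at $f$, both validity predicates for the first rule reduce to
$$\Pi z.\,Prf(E_x\,z\,z)\to Prf(x^\bullet z)\to Prf(y^\bullet z\,(f\,z)).$$
This gives (I2).

The three relations of the table are symmetric and transitive. The statements $El\approx El$ and $Prf\approx Prf$ restate the definitions of $\sim_{Set}$ and $E_o$. For object constants, $c\approx c$ holds because $\Rightarrow$ and $\forall$ preserve equivalence and every quantifier is guarded by $E_x\,z\,z$. This gives (I3). Condition (I4) follows from the conversions above and Proposition 3(2). The conclusions required by (I5) are $\mathbf 1$ or $Prf\,\top$. ∎

In a standard interpretation, (I2) is void for every rule between elements of a sort, between propositions or between proofs. For a rule between propositions, (I4) asks for a provable equivalence.

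**Theorem 2 (Relative consistency).** If $\mathbb S$ has a standard interpretation in $\mathbb T$ and $\mathbb T$ is consistent, then $\mathbb S$ is consistent.

*Proof.* Theorem 1 turns a closed inhabitant of $\Pi(p:El\,o).Prf\,p$ into a proof of $\Pi(p:El\,o).\,Prf(p\Leftrightarrow p)\to Prf\,\top\to Prf\,p$. Both premises are provable. ∎

Call a sort *simple* if it is built with $\rightsquigarrow$ from constants $c:Set$ such that $c^\bullet=\lambda w.\top$. Such a constant can still denote any quotient of a subset, through $E_c$.

**Theorem 3 (Exactness).** Fix parameters that extend the standard ones and satisfy (I1)–(I3). Suppose that each rule of $\mathbb S$ outside the prelude has the form considered in Lemma 1, and that the types of its left-hand side and of its variables are of the form $El\,X$ with $X$ simple. Then the conclusion of Theorem 1 holds if and only if (I4) and (I5) hold.

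*Proof.* One direction is Theorem 1. For the other, (I5) is the conclusion for $t=c$. Consider a rule with $\Delta\vdash\ell:El\,X$. The closed term $\lambda\Delta\,P\,h.\,h$ has type
$$\Pi\Delta.\,\Pi(P:El\,X\to El\,o).\,Prf(P\,\ell)\to Prf(P\,r).$$
By induction on simple sorts, their validity predicates hold everywhere. So, from the hypotheses $x^\bullet\sim x^\bullet$, $\mathbb T$ proves that $Q\,\ell^\bullet$ implies $Q\,r^\bullet$ for every predicate $Q$ that respects $E_X$. The predicate $Q=E_X\,\ell^\bullet$ does so, by symmetry and transitivity. It holds of $\ell^\bullet$ by Proposition 3(2), which does not use (I4). Hence $\ell^\bullet\sim r^\bullet$, and Lemma 1 applies. ∎

**Proposition 5 (Strictness).** There is a theory with a standard interpretation in $\Sigma_{pre}$, but with no morphism to $\Sigma_{pre}$ and no interpretation in $\Sigma_{pre}$ in the sense of [Tra24].

*Proof.* Add to the prelude a constant $p:El\,o$ and the rule $p\hookrightarrow(p\Rightarrow p)$. The rules are orthogonal and preserve typing, and $p^\bullet=\top$ gives a standard interpretation.

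For $\delta=\lambda(x:Prf\,p).\,x\,x$, the term $\delta\,\delta$ is well typed. Its image under either earlier translation, $\mu(\delta)\,\mu(\delta)$ or $\delta^*\delta^*\delta^+$, would be well typed and would β-reduce to itself. But $\Sigma_{pre}$ is the encoding of the Calculus of Constructions, in which β-reduction terminates on well-typed terms [Dow17]. ∎

## 4 Relative Normalization

### 4.1 Realizability Interpretations

Let $\mathbb S$ be finite and let $\mathcal R$ be a subset of its rules. In this section, reduction means $\beta\cup\mathcal R$ on all terms, whether typed or not.

We assume that $\mathbb T$ *contains arithmetic*: it includes the prelude and proves the axioms of Heyting arithmetic on a sort $N$, with symbols for the finitely many primitive recursive functions used below. It is *1-consistent* if every $\Sigma^0_1$ sentence that it proves is true.

We take $\Lambda=(\xi:El\,N)$, identify numbers with terms of $\mathbb S$, and let $\xi\cdot\zeta$ be application. The formula $\xi\in\mathsf{SN}$ says that some number bounds the lengths of the reductions from $\xi$. It is $\Sigma^0_1$, because the list of one-step reducts is primitive recursive.

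Call $h$ *inert* if it is a variable, or a constant that occurs in no left-hand side of $\mathcal R$. Arithmetic proves the usual equations of substitution and the following facts.

- (a) If $t\,u$ or $t[x\leftarrow u]$ is in $\mathsf{SN}$, then so is $t$.
- (b) If $A,B,\vec u\in\mathsf{SN}$ and $h$ is inert, then $\Pi(x:A).B$ and $h\,\vec u$ are in $\mathsf{SN}$.
- (c) If $A$, $u$ and $t[x\leftarrow u]\,\vec v$ are in $\mathsf{SN}$, then so is $(\lambda(x:A).t)\,u\,\vec v$.

The bound is unchanged in (a), is the sum of the given bounds in (b), and is that sum plus one in (c).

A statement $X(\xi)$, seen as a set, is *saturated* if it respects equality of numbers and:

- (S1) $X\subseteq\mathsf{SN}$;
- (S2) $h\,\vec u\in X$ whenever $h$ is inert and $\vec u\in\mathsf{SN}$;
- (S3) $(\lambda(x:A).t)\,u\,\vec v\in X$ whenever $A,u\in\mathsf{SN}$ and $t[x\leftarrow u]\,\vec v\in X$.

We extend validity to kinds. Both $\mathtt{TYPE}^\Vdash(\xi)$ and $\mathtt{KIND}^\Vdash(\xi)$ are $\xi\in\mathsf{SN}$. For $(\Pi(x:A).K)^\Vdash(\xi)$, we use the clause of Definition 1 without $v$ and $w$.

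**Definition 3 (Realizability interpretation).** A *realizability interpretation* of $(\mathbb S,\mathcal R)$ in $\mathbb T$ consists of parameters that satisfy (I1)–(I4) and the following conditions.

- **(N1)** For each family constant $c:\Pi\Delta.\mathtt{TYPE}$, there are lists $v_c:c^\circ$ and $w_c:c^\bullet(v_c)$ over $\Delta^\circ$ such that $w_c\sim_c w_c$ is provable. Moreover, $\mathbb T$ proves that $c^\Vdash(v,w,-)$ is saturated, from $w\sim_c w$ and $x^\bullet\sim x^\bullet$ for $x$ in $\Delta$.
- **(N2)** $\mathbb T$ proves $A^\Vdash(c^\circ,c^\bullet,c)$ for each object constant $c:A$, and $K^\Vdash(c)$ for each family constant $c:K$.

**Lemma 2.** Under (I1)–(I4) and (N1), the two properties in (N1) hold for every type $A$ in a context $\Gamma$. The saturation property also holds for kinds.

*Proof.* We use induction on families, and then on kinds. Abstraction renames variables. Application instantiates them with $u^\circ,u^\bullet$, and $u^\bullet\sim u^\bullet$ by Proposition 3.

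For $P=\Pi(x:A).B$, take $v_P=\lambda x^\circ.v_B$ and $w_P=\lambda x^\circ x^\bullet.w_B$. Then $w_P\sim w_P$, since $w_B$ does not contain $x^\bullet$. Now let $w\sim_P w$. If $x^\bullet\sim x^\bullet$, then $w\,x^\circ x^\bullet$ is related to itself, so the predicates $A^\Vdash$ and $B^\Vdash$ that occur in $P^\Vdash$ are saturated.

For (S1), apply the hypothesis $P^\Vdash(v,w,\xi)$ to $v_A,w_A$ and a variable, and use (S1) for $B$ and (a). For (S2), the new argument $\zeta$ is in $\mathsf{SN}$ by (S1) for $A$, so (S2) for $B$ applies. For (S3), append $\zeta$ to $\vec v$. Kinds are treated in the same way, starting from $\mathsf{SN}$, which is saturated by (b) and (c). ∎

By (S2), condition (N2) is therefore automatic for inert constants. It can be omitted altogether when $\mathcal R$ is empty.

**Theorem 4 (Relative normalization).** Let $\mathbb S$ be a finite theory and $\mathcal R$ a subset of its rules. Suppose that $(\mathbb S,\mathcal R)$ has a realizability interpretation in a theory $\mathbb T$ containing arithmetic. Then $\mathbb T$ proves $t\in\mathsf{SN}$ for each well-typed term $t$ of $\mathbb S$. If $\mathbb T$ is 1-consistent, every such term is strongly normalizing for $\beta\cup\mathcal R$.

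*Proof.* For each $x:B$ in $\Gamma$, assume $x^\bullet\sim x^\bullet$ and $B^\Vdash(x^\circ,x^\bullet,\zeta_x)$. Write $t[\vec\zeta]$ for the code obtained from $t$ by substituting $\zeta_x$ for each $x$. We show by induction on $\Gamma\vdash t:A$ that $\mathbb T$ proves
$$A^\Vdash(t^\circ,t^\bullet,t[\vec\zeta]),$$
where $t^\circ,t^\bullet$ are omitted if $t$ is not an object. This predicate is saturated by Lemma 2 and Proposition 3(2), so we may rewrite codes using the equations of substitution.

- Sort, Var and Const: $\mathtt{TYPE}$ is normal, and we use the hypotheses and (N2).
- App: we argue as in Theorem 1.
- Conv: we argue as in Theorem 1. For kinds, we apply Proposition 3(3) to their domains.
- Prod: the first premise gives $A[\vec\zeta]\in\mathsf{SN}$. We instantiate the induction hypothesis for the second premise with $v_A,w_A$ and a variable, which is allowed by (S2). Facts (a) and (b) conclude.
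- Abs: take $x^\circ,x^\bullet,\zeta$ with $x^\bullet\sim x^\bullet$ and $A^\Vdash(x^\circ,x^\bullet,\zeta)$. The induction hypotheses give $A[\vec\zeta]\in\mathsf{SN}$ and $B^\Vdash(t^\circ,t^\bullet,t[\vec\zeta,\zeta])$, and (S1) gives $\zeta\in\mathsf{SN}$. By (S3), we obtain $B^\Vdash(t^\circ,t^\bullet,(\lambda(x:A).t)[\vec\zeta]\cdot\zeta)$, which is the goal up to β.

Finally, instantiate the variables $x:B$ of $\Gamma$, from left to right, with $v_B,w_B$ and $\zeta_x=x$. The hypotheses hold by Lemma 2, and (S1) gives a closed proof of $t\in\mathsf{SN}$. This sentence is $\Sigma^0_1$, so it is true if $\mathbb T$ is 1-consistent. ∎

### 4.2 Realizability Parameters for the Prelude

We adapt Section 3.3 by replacing propositions with sets of terms, of sort $N\rightsquigarrow o$. Let $E_o\,U\,V$ say that $U$ and $V$ are saturated and have the same elements. Put
$$U\to V=\{\xi\mid\forall\zeta\in U.\ \xi\cdot\zeta\in V\},\qquad\mathcal P=\{\xi\mid Prf\,\xi\in\mathsf{SN}\},\qquad\mathcal E=\{\xi\mid El\,\xi\in\mathsf{SN}\}.$$

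The telescope $Set^\circ$ now also contains an element $d_X$ and a proof of $E_X\,d_X\,d_X$. The flexible part $X^\bullet$ maps elements of $X_0$ to sets, and $\sim_{Set}$ uses $E_o$ in place of $\Leftrightarrow$. The validity predicates of $Set$, $El\,x$ and $Prf\,x$ are respectively $\xi\in\mathcal E$, $\ \xi\in x^\bullet w$ and $\xi\in x^\bullet$.

We take $o^\circ=(N\rightsquigarrow o,E_o)$ with $d_o=\mathsf{SN}$, and $o^\bullet=\lambda w.\mathcal P$. The other rigid parts are as before, with the constant function $\lambda z.d_y$ as the chosen element of $x\rightsquigarrow_d y$. Finally, with $z$ ranging over the elements such that $E_x\,z\,z$,
$$\begin{array}{ll}
(x\rightsquigarrow_d y)^\bullet f=\bigcap_z\,(x^\bullet z\to y^\bullet z\,(f\,z))\qquad&(\pi\,x\,y)^\bullet w=x^\bullet\to y^\bullet w\\
(\forall\,x\,y)^\bullet=\bigcap_z\,(x^\bullet z\to y^\bullet z)&(x\Rightarrow_d y)^\bullet=x^\bullet\to y^\bullet.
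\end{array}$$

**Proposition 6.** Suppose that no rule outside the prelude is headed by a prelude constant. Then these parameters satisfy (I1)–(I4), (N1) and (N2) for the constants and rules of $\Sigma_{pre}$.

*Proof.* No rule applies at the root of $El\,\xi$ or $Prf\,\xi$ while $\xi$ has one of the forms in (S2) and (S3). The bounds for (b) and (c) therefore show that $\mathcal E$ and $\mathcal P$ are saturated. Saturated sets are closed under $\to$, as in Lemma 2, and under inhabited intersections. Conditions (I1)–(I4) now follow as in Proposition 4, the validity predicates of the two sides of a rule being equal up to the order of quantifiers and premises. For (N1), the chosen elements are $(o^\circ,o^\bullet)$ for $Set$ and $d_x$ for $El\,x$.

Condition (N2) is immediate for $Set$, $El$, $Prf$ and $o$. For $\forall$, let $\xi,\zeta$ realize its two arguments. Using $d_x$ and a fresh variable $z$, we see that $El\,\xi$ and $Prf(\zeta\,z)$ are in $\mathsf{SN}$. A reduction from $Prf(\forall\,\xi\,\zeta)$ either stays inside $\xi$ and $\zeta$, or reaches a reduct of $\Pi(z:El\,\xi).Prf(\zeta\,z)$. Its length is thus bounded. The three other constants are treated identically. ∎

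## 5 Examples of Interpretation

For confluence we use two facts [vO94]. Orthogonal higher-order systems are confluent, and two confluent left-linear systems with no critical pair between them have a confluent union. Rules with an algebraic left-hand side and two sides of the same type preserve typing [Sai15].

### 5.1 Natural Numbers without Proof Irrelevance

The theory $\mathbb T_n$ of [Tra24] has a sort $\mathsf{nat}$, the symbols $0,\mathsf{succ},\geq$, and induction. Its other axioms say that $\geq$ is reflexive and transitive and that $\mathsf{succ}\,x\geq x$. The theory $\mathbb T_i$ has a sort $\mathsf{int}$ with, in particular, the same symbols and order axioms. Its induction principle derives $P\,x$ for all $x\geq c$ from $P\,c$ and the induction step for $x\geq c$.

Take $\mathsf{nat}_0=\mathsf{int}$, $\ E_{\mathsf{nat}}\,x\,y=(x=y\wedge x\geq0)$ with Leibniz equality, and $\mathsf{nat}^\bullet=\lambda w.\top$. Send each symbol to its namesake. Condition (I3) holds because $0\geq0$, and because $x\geq0$ implies $\mathsf{succ}\,x\geq0$. For (I5), the order axioms follow from those of $\mathbb T_i$, and induction follows from the principle of $\mathbb T_i$ with $c=0$. We obtain an interpretation in $\mathbb T_i$ itself, with no proof irrelevance.

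Now add an addition to the source, with the rules
$$x+0\hookrightarrow x\qquad x+\mathsf{succ}\,y\hookrightarrow\mathsf{succ}(x+y)\qquad 0+y\hookrightarrow y\qquad\mathsf{succ}\,x+y\hookrightarrow\mathsf{succ}(x+y).$$
Add to the target only the first two equations, as axioms. Induction on $y\geq0$ proves the other two, and also proves $x+y\geq0$ for $x\geq0$. By Lemma 1 all proofs still transfer, although addition has no computation rule in the target.

### 5.2 Normalization for Pointed Graphs

The theory $\mathbb G$ below has the rules of Dowek and Miquel [DMb, Table 3], with two changes in the spirit of [BDT22]. Classes and relations are functions into $o$. The formulas used in comprehension are objects, here with de Bruijn indices, so that the signature is finite.

We add to the prelude the sorts $\mathsf{node}$, $\mathsf{graph}$, $\mathsf{index}$ and $\mathsf{formula}$. Their elements are written respectively $x,y,z$; $\ a,b,c$; $\ m,n$; and $F,G$. We let $\sigma:El\,\mathsf{index}\to El\,\mathsf{graph}$, and we let $p$ and $q$ range over unary and binary predicates on nodes. The constants form:

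- the nodes $e$, $0$, $i\,x$, $j\,x$, $i'x$, $j'x$, $S\,x$, $\mathsf{Pred}\,x$, $\mathsf{root}\,a$, $\rho\,a$;
- the graphs $a/x$, $\rho'x$, $(a::\sigma)\,n$, and the *constructions* $\bigcup a$, $\{a,b\}$, $\mathfrak P\,a$, $\mathsf{comp}\,a\,\sigma F$, $\Omega$, $\mathsf{Cl}\,a$;
- the propositions $x\,\eta_a\,y$, $x=y$, $x<y$, $I\,x$, $J\,x$, $\mathsf{Null}\,x$, $\mathsf{Nat}\,x$, $a\simeq b$, $a\in b$, $\mathsf{val}\,\sigma F$;
- the indices $\mathsf z$ and $\mathsf s\,n$, and the formulas built with the dotted symbols below.

The rules on nodes and roots are
$$\begin{array}{c}
\mathsf{root}(a/x)\hookrightarrow x\qquad(a/x)/y\hookrightarrow a/y\qquad x\,\eta_{a/z}\,y\hookrightarrow x\,\eta_a\,y\\
i'(i\,x),\ j'(j\,x),\ \mathsf{Pred}(S\,x)\hookrightarrow x\qquad\rho'(\rho\,a)\hookrightarrow a\qquad x=y\hookrightarrow\forall p.\,p\,x\Rightarrow p\,y\\
I(i\,x),\ J(j\,x),\ \mathsf{Null}\,0,\ \mathsf{Nat}\,0\hookrightarrow\top\qquad I(j\,x),\ I\,e,\ J(i\,x),\ J\,e,\ \mathsf{Null}(S\,x),\ x<0\hookrightarrow\bot\\
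\mathsf{Nat}(S\,x)\hookrightarrow\mathsf{Nat}\,x\qquad x<S\,y\hookrightarrow x<y\vee x=y,
\end{array}$$
and the root of each construction rewrites to $e$. Bisimilarity and membership are given by
$$\begin{array}{rl}
a\simeq b\hookrightarrow\exists q.&q\,(\mathsf{root}\,a)(\mathsf{root}\,b)\\
&\wedge\ (\forall x\,x'y.\ x'\eta_a\,x\wedge q\,x\,y\Rightarrow\exists y'.\,y'\eta_b\,y\wedge q\,x'y')\\
&\wedge\ (\forall y\,y'x.\ y'\eta_b\,y\wedge q\,x\,y\Rightarrow\exists x'.\,x'\eta_a\,x\wedge q\,x'y')\\
a\in b\hookrightarrow\exists x.&x\,\eta_b\,\mathsf{root}\,b\wedge a\simeq b/x.
\end{array}$$
Write $C_i(a)$ for $\exists y\,y'.\,x=i\,y\wedge x'=i\,y'\wedge y\,\eta_a\,y'$, and similarly $C_j(a)$. Write $T(\varphi)$ for $\exists y.\,x=i\,y\wedge x'=e\wedge\varphi$. The edges of the constructions are given by
$$\begin{array}{rl}
x\,\eta_{\bigcup a}\,x'\hookrightarrow&C_i(a)\vee\exists y\,z.\,x=i\,y\wedge x'=e\wedge y\,\eta_a\,z\wedge z\,\eta_a\,\mathsf{root}\,a\\
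x\,\eta_{\{a,b\}}\,x'\hookrightarrow&C_i(a)\vee C_j(b)\vee(x=i(\mathsf{root}\,a)\wedge x'=e)\vee(x=j(\mathsf{root}\,b)\wedge x'=e)\\
x\,\eta_{\mathfrak P a}\,x'\hookrightarrow&C_i(a)\vee(\exists y\,c.\,x=i\,y\wedge x'=j(\rho\,c)\wedge y\,\eta_a\,\mathsf{root}\,a\wedge a/y\in c)\\
&\vee\ (\exists c.\,x=j(\rho\,c)\wedge x'=e)\\
x\,\eta_{\mathsf{comp}\,a\,\sigma F}\,x'\hookrightarrow&C_i(a)\vee T\big(y\,\eta_a\,\mathsf{root}\,a\wedge\mathsf{val}\,(a/y::\sigma)\,F\big)\\
x\,\eta_\Omega\,x'\hookrightarrow&(\exists y\,y'.\,x=i\,y\wedge x'=i\,y'\wedge y<y')\vee T(\mathsf{Nat}\,y)\\
x\,\eta_{\mathsf{Cl}\,a}\,x'\hookrightarrow&C_i(a)\vee T\big(\forall p.\,(\forall z.\,z\,\eta_a\,\mathsf{root}\,a\Rightarrow p\,z)\wedge(\forall z\,z'.\,z\,\eta_a\,z'\wedge p\,z'\Rightarrow p\,z)\Rightarrow p\,y\big).
\end{array}$$
Finally, for $\bowtie$ among $\simeq,\in$, for $\square$ among $\wedge,\vee,\Rightarrow$ and for $Q$ among $\forall,\exists$,
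$$\begin{array}{c}
(a::\sigma)\,\mathsf z\hookrightarrow a\qquad(a::\sigma)(\mathsf s\,n)\hookrightarrow\sigma\,n\qquad\mathsf{val}\,\sigma\,\dot\bot\hookrightarrow\bot\qquad\mathsf{val}\,\sigma\,(m\mathbin{\dot\bowtie}n)\hookrightarrow\sigma\,m\bowtie\sigma\,n\\
\mathsf{val}\,\sigma\,(F\mathbin{\dot\square}G)\hookrightarrow\mathsf{val}\,\sigma F\mathbin\square\mathsf{val}\,\sigma\,G\qquad\mathsf{val}\,\sigma\,(\dot Q\,F)\hookrightarrow Q\,c.\,\mathsf{val}\,(c::\sigma)\,F.
\end{array}$$

The first three rules decrease size and their critical pairs are joinable, so they are confluent. The other rules are orthogonal together with β, and have no critical pair with these three. Hence $\mathbb G$ is a theory.

Let $\mathbb T_{\mathrm{ZFC}}$ be *higher-order ZFC*. It consists of the prelude, excluded middle, arithmetic on $N$, and a sort of sets with the axioms of ZFC and a description operator. Induction, separation and replacement are stated for all predicates.

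**Theorem 5.** If $\mathbb T_{\mathrm{ZFC}}$ is 1-consistent, then every well-typed term of $\mathbb G$ is strongly normalizing for β-reduction together with all the rules of $\mathbb G$.

We reason inside $\mathbb T_{\mathrm{ZFC}}$ and extend the parameters of Section 4.2. Each new sort $X$ receives a nonempty set $D_X$, and $E_X$ is equality on $D_X$. The function $X^\bullet$ is constant, with a saturated value $[X]$. We first choose the sets $[X]$, and then the domains.

**Realizers.** We use accessible subterms, as in [BJO02]. Write $t\rhd u$ in each of the following cases:

- $t$ reduces to $u$ in one step;
- $t$ is $i\,x$, $j\,x$, $S\,x$, $\rho\,a$, $a/x$ or a construction, and $u$ is one of its arguments in a node or graph position;
- $t$ is $\mathsf{comp}\,a\,\sigma F$ and $u$ is $\sigma\,n$, for some $n\in\mathsf{SN}$.

Let $\mathcal W$ be the set of terms that start no infinite $\rhd$-sequence. Put $[\mathsf{node}]=[\mathsf{graph}]=\mathcal W$ and $[\mathsf{index}]=[\mathsf{formula}]=\mathsf{SN}$.

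**Lemma 3.** The set $\mathcal W$ is saturated, and the new constants satisfy (N2).

*Proof.* Call a term *neutral* if its head is not a constant occurring inside an argument of a left-hand side. A *candidate* is a subset of $\mathsf{SN}$ that is closed under reduction and contains each neutral term whose one-step reducts all belong to it. Candidates are saturated, by induction on the reductions of the subterms displayed in (S2) and (S3). The sets $\mathsf{SN}$, $\mathcal W$ and $\mathcal P$ are candidates.

The new sorts belong to $\mathcal E$. For each other constant, we must show that it maps realizers of its arguments to a realizer of its result. Propositions are realized by $\mathcal P$, and $\sigma$ by $\mathsf{SN}\to\mathcal W$. All these sets are closed under reduction, so steps inside arguments are handled by a side induction, which we leave implicit.

*Data.* The constants forming indices and formulas preserve $\mathsf{SN}$. The terms $e,0,i\,x,j\,x,S\,x,\rho\,a$ and the constructions are in $\mathcal W$ by the definition of $\rhd$. For $a/x$ we use $\rhd$-induction on $a$: a root step yields $a'/x$ with $a\rhd a'$. Terms headed by $\mathsf{root},i',j',\mathsf{Pred},\rho'$ are neutral, and a root step yields $e$ or a $\rhd$-successor of the argument. The neutral term $(a::\sigma)\,n$ contracts to $a$, or to $\sigma\,n'$ with $n'\in\mathsf{SN}$.

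*Formulas.* A proposition built with connectives and quantifiers is in $\mathcal P$ as soon as its atoms are, their bound variables being left as variables. This follows by induction, from (S3) and the last argument of Proposition 6. Atoms headed by a variable, with arguments in $\mathsf{SN}$, are in $\mathcal P$. So for $x,y\in\mathcal W$, the terms $x=y$, $I\,x$, $J\,x$ and $\mathsf{Null}\,x$ are in $\mathcal P$. So are $\mathsf{Nat}\,y$ and $x<y$, by $\rhd$-induction on $y$.

*Edges.* Let $\mathcal G$ be the set of $a\in\mathcal W$ such that $x\,\eta_{a/z_1/\dots/z_k}\,y\in\mathcal P$, for all $x,y\in\mathcal W$, all $k\geq0$ and all variables $z_1,\dots,z_k$. It is closed under reduction, and under $a\mapsto a/z$ for a variable $z$. A term $a\in\mathcal W$ belongs to $\mathcal G$ provided that:

1. its one-step reducts belong to $\mathcal G$;
2. if $a$ is $a'/x'$, then $a'\in\mathcal G$;
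3. if $a$ is a construction, then the contractum of $x\,\eta_a\,y$ is in $\mathcal P$ for all $x,y\in\mathcal W$.

To see this, use induction on $k$ and on the reductions of $x,y$. A step from $x\,\eta_{a/z_1/\dots/z_k}\,y$ reduces $x$ or $y$, or erases some $z_l$, or is covered by one of the three conditions. In particular, $\mathcal G$ is a candidate and contains the variables.

For $a,b\in\mathcal G$, inspection of the atoms shows that $a\simeq b$ is in $\mathcal P$, and then that $a\in b$ is. If $a\in\mathcal G$ and $\sigma\in\mathsf{SN}\to\mathcal G$, then $a::\sigma$ is in $\mathsf{SN}\to\mathcal G$, because $\mathcal G$ is a candidate. Hence $\mathsf{val}\,\sigma F\in\mathcal P$ for all such $\sigma$ and all $F\in\mathsf{SN}$, by induction on $F$ under reduction and the subterm relation.

It remains to show that $\mathcal W\subseteq\mathcal G$, which we do by $\rhd$-induction. Conditions 1 and 2 follow from the induction hypothesis. For a construction, this hypothesis puts its graph arguments $b$ in $\mathcal G$ and its argument $\sigma$, if any, in $\mathsf{SN}\to\mathcal G$. The atoms of the contractum that were not treated under *Formulas* are edges of $b$, $\ b/y\in c$ and $\mathsf{val}\,(b/y::\sigma)\,F$, where $y$ and $c$ are variables. All of them are in $\mathcal P$, so condition 3 holds. ∎

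**Domains.** Let $\mathcal B$ be the set of saturated sets. Modulo $\sim$, the self-related elements of a function sort are just the set-theoretic functions, with $\mathcal B$ as the domain of $o$. Condition (I2) is void for the new rules. By Lemma 1, conditions (I1), (I3) and (I4) amount to giving a function for each constant, so that the two sides of each rule have the same value.

The realizers of each quantified sort in $\mathbb G$ do not depend on the element realized. Therefore:

$(\dagger)$ *The value of a quantified proposition depends only on the set of values of its body.*

The difficulty is that $\rho$ must inject graphs into nodes, while the edges of $\mathfrak P\,a$ depend on $\rho$ and on all graphs, including $\mathfrak P\,a$. We break this circle by fixing the isomorphism classes of graphs first, and choosing $\rho$ last.

**Lemma 4.** There are domains and functions that validate all the new rules.

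*Proof.* **Nodes.** Let $\kappa=\beth_\omega$ and $D=D_{\mathsf{node}}=\kappa\times\omega$, with $0=(0,0)$ and $S(\alpha,n)=(\alpha,n+1)$. Choose $e$ and injections $i,j$ such that $D$ is the disjoint union of $\{e\}$, $i(D)$ and $j(D)$. Choose $i',j',\mathsf{Pred},I,J,\mathsf{Null}$ as their rules require. Let $\mathsf{Nat}$ be constantly $\top$.

Define $=$ by its rule. By $(\dagger)$, its value depends only on whether its arguments are equal. Let $x<(\alpha,0)$ be $\bot$, and define $x<S\,y$ by its rule.

**Operations on matrices.** A *matrix* is a function $M:D^2\to\mathcal B$, and a *pointed matrix* is a pair $(M,x)$. The *shape* of a finite tuple $(M,x_1,\dots,x_k)$ is its orbit under the permutations of $D$. The rules for $\simeq$ and $\in$ define functions of two pointed matrices. By $(\dagger)$, these functions depend only on the two shapes.

For $a=(M,x)$, call $\varphi:D\to\mathcal B$ *invariant* if $\varphi(y)$ depends only on the shape of $(M,y)$. Call a family $(\psi_z)_{z\in D}$ of invariant functions *admissible* if each nonempty fibre of $z\mapsto\psi_z$ has cardinality $\kappa$.

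The right-hand sides of the edge rules define a matrix $\Omega$, and operations $\bigcup$, $\{-,-\}$ and $\mathsf{Cl}$ from pointed matrices to matrices. We define two more operations.

- For invariant $\varphi$, the matrix $\mathsf C(a,\varphi)$ is given by the rule for $\mathsf{comp}$, with $\varphi(y)$ in place of $\mathsf{val}\,(a/y::\sigma)\,F$.
- For admissible $\psi$, the matrix $\mathsf P(a,\psi)$ is given by the rule for $\mathfrak P$. We quantify over $z\in D$ instead of $c$, and put $z$ for $\rho\,c$ and $\psi_z(y)$ for $a/y\in c$.

Let $\mathcal M_0=\{\Omega\}$. Let $\mathcal M_{n+1}$ consist of $\mathcal M_n$ and the results of these five operations on its matrices, pointed arbitrarily. Put $\mathcal M=\bigcup_n\mathcal M_n$.

**Counting shapes.** We claim that, for each $n$, the tuples $(M,\vec x)$ with $M\in\mathcal M_n$ have fewer than $\kappa$ shapes. For permutations $f,g$ of $D$, let $f\oplus g$ fix $e$, send $i\,y$ to $i(f\,y)$ and send $j\,z$ to $j(g\,z)$.

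If $f$ is induced by a permutation of the first coordinate, then it preserves $<$ and $\mathsf{Nat}$. So $f\oplus g$ preserves $\Omega$ for every $g$. This leaves countably many shapes for $n=0$.

Suppose that there are at most $\nu$ shapes at stage $n$, where $2^{\aleph_0}\leq\nu<\kappa$. Let $M$ be the result of an operation on $a$, and possibly $b$. Given $\vec x$, let $\vec y$ and $\vec z$ be the preimages of its entries under $i$ and $j$. We record:

- the operation, and which of the three parts of $D$ contains each entry of $\vec x$;
- the shape of $(a,\vec y)$, and the equalities among the entries of $\vec z$;
- for pairing, the shape of $(b,\vec z)$;
- for $\mathsf C$, the function $\varphi$;
- for $\mathsf P$, the set $\{\psi_z\mid z\in D\}$, and $\psi_z$ for each entry $z$ of $\vec z$.

Here invariant functions are recorded as partial functions on shapes. Since $|\mathcal B|\leq2^{\aleph_0}$, there are at most $2^{2^\nu}<\kappa$ records.

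Suppose that $(M,\vec x)$ and $(M',\vec x')$ have the same record. Choose $f$ carrying $(a,\vec y)$ to $(a',\vec y')$. For $\mathsf C$, it also carries $\varphi$ to $\varphi'$. Choose $g$ carrying $\vec z$ to $\vec z'$. For pairing, we can take $g$ to carry $b$ to $b'$. For $\mathsf P$, we can take it such that $\psi'_{g z}\circ f=\psi_z$ for all $z$, because corresponding fibres have cardinality $\kappa$. Reindexing the quantifiers along $f$ and $g$, we see by $(\dagger)$ that $f\oplus g$ carries $(M,\vec x)$ to $(M',\vec x')$. This proves the claim.

**Graphs.** Let $K$ be the set of shapes of the pairs $(M,x)$ with $M\in\mathcal M$. By the claim, $1\leq|K|\leq\kappa$. Choose $\tau:D\to K$ with all fibres of cardinality $\kappa$.

Put $\mathfrak P\,a=\mathsf P(a,\psi)$, where $\psi_z(y)$ is the value of $\in$ at the shape of $a/y$ and the shape $\tau(z)$. This family is admissible, since its fibres are unions of fibres of $\tau$.

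Choose in $\mathcal M$ the matrix $\Omega$ and one matrix realizing each shape in $K$. Let $\mathcal N\subseteq\mathcal M$ be the closure of this set under $\bigcup$, $\{-,-\}$, $\mathsf{Cl}$, $\mathfrak P$ and all the $\mathsf C(-,\varphi)$, with arbitrary roots. By the claim, each matrix in $\mathcal M$ has fewer than $\kappa$ invariant functions. Hence $|\mathcal N|\leq\kappa$.

Put $D_{\mathsf{graph}}=\mathcal N\times D\times D$. An element consists of a matrix, a root and a tag. Because of the tags, each shape in $K$ is the shape of exactly $\kappa$ graphs. So there is a bijection $\rho:D_{\mathsf{graph}}\to D$ such that $\tau(\rho\,c)$ is the shape of $c$. Let $\rho'$ be its inverse. The symbol $\eta$ reads the matrix, $\mathsf{root}$ reads the root, and $/$ replaces the root. This validates their three rules.

Indices and formulas denote themselves, and $::$ and $\mathsf{val}$ are defined by recursion from their rules. By induction on $F$, the value of $\mathsf{val}\,\sigma F$ depends only on the shapes of the graphs $\sigma\,n$. Thus $\varphi(y)=\mathsf{val}\,(a/y::\sigma)\,F$ is invariant, and $\mathsf C(a,\varphi)\in\mathcal N$. We take this matrix for $\mathsf{comp}\,a\,\sigma F$.

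Each construction returns its matrix, with root and tag $e$. The edge rule for $\mathfrak P$ holds by $(\dagger)$, since $\rho$ is a bijection, $\tau(\rho\,c)$ is the shape of $c$, and $[\mathsf{graph}]=[\mathsf{node}]$. All the remaining rules hold by definition. ∎

*Proof of Theorem 5.* Proposition 6 and Lemmas 3 and 4 give a realizability interpretation of $\mathbb G$, with all its rules, in $\mathbb T_{\mathrm{ZFC}}$. Theorem 4 applies. ∎

## 6 Conclusion

Only the rigid part of a translation has to turn rewrite rules into conversions. Choosing this part to be everything recovers the earlier interpretations and morphisms. Choosing it to be empty on elements and propositions lets the target prove the equations that the source computes. With realizers added, the same conversion result yields relative normalization.

**Practical questions.** The interpretation has not been implemented, and we have not considered η-conversion. The proof of (I4) for a rule may use the relations $\sim$ on its variables, but not the validity of the proofs among them. It would be useful to allow such conditional equations.

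**Theoretical questions.** Theorem 5 concerns the presentation displayed in Section 5.2, which we have not compared rule by rule with the Dedukti files of [BDT22]. Its target is stronger than the second-order Zermelo theory used in [DMb] for the first-order system. The weakest sufficient target remains to be determined.
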